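# Efficient Policies for Sequential Sampling under a Convex Constraint on the Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diversity-preserving bandits, in which one of $k$ populations must be drawn in every period according to a probability vector from a prescribed compact convex set. For normal outcomes and every such set we determine the optimal regret, including its constant, at almost every mean vector. It is asymptotic to $(V+\Gamma)\log n$, where $V$ is a curvature term and $\Gamma$ is the price of testing the populations that the optimal solution omits. We also show that regret $O(n^\gamma)$, $0<\gamma<1/2$, is attainable outside a set of means of Hausdorff dimension at most $k-2\gamma$, and that this cannot be improved in general.

## 1 Introduction

In this paper we study sequential sampling from $k$ populations, or arms, with unknown means, when the experimenter may not select a population directly. In each period she chooses a probability vector from a known convex set $P$, and the population is drawn from that vector. The set may express a cost limit that holds in every period, minimum exposure levels in a recommender system, or a lower bound on a diversity index such as entropy. Constraints of the last kind make $P$ curved.

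Curvature changes the statistical problem. If $P$ is a polytope, the optimal solution is typically a vertex, which can be identified exactly from rough estimates. If $P$ is curved, the solution moves with the means, and every estimation error has a cost. A general convex set can mix both behaviors at all scales.

The unconstrained problem goes back to Robbins (1952), and its optimal regret constant was found by Lai and Robbins (1985). Graves and Lai (1997) express the constant for structured models as the value of an optimization problem. Lattimore and Szepesvári (2017), Combes et al. (2017) and Dong and Ma (2023) attain such constants with finitely many decisions.

The constrained model was introduced by Celis et al. (2019). The closest work is Hadiji et al. (2024). For polytopes they prove that the regret is bounded when the optimal solutions use all populations, and that otherwise it is logarithmic in models with unbounded means. Beyond polytopes they treat a single example. Curved sets have been studied under other kinds of feedback. When all outcomes are observed, Huang et al. (2017) obtain logarithmic regret on positively curved sets. When only a noisy value of the linear objective is observed, the regret on a sphere has order $\sqrt n$ (Rusmevichientong and Tsitsiklis, 2010). To our knowledge, neither the optimal rate for a general set $P$ nor the optimal constant for any curved one was known.

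The contribution of this paper is to determine both, at almost every mean vector and with no smoothness assumption on $P$. The Graves–Lai constant is not attainable in general. An estimation cost must be added to it, and no policy can trade one cost against the other. The words "almost every" cannot be removed, because for some sets $P$ every policy has polynomial regret at some means.

Section 2 describes the model. Section 3 proves the lower bound, and Section 4 constructs a policy that attains it. Section 5 gives examples and measures the exceptional set. Section 6 concludes.

## 2 Model description

There are $k\ge2$ populations with mean vector $\mu\in\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. For $Z\subset\{1,\dots,k\}$, $\mathbb R^Z$ denotes the vectors that vanish outside $Z$.

**Assumption 1.** $P$ is a compact convex set of probability vectors, and it contains a vector $p^\circ$ with positive coordinates.

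The second requirement only removes populations that can never be sampled.

### 2.1 Complete information framework

When $\mu$ is known, the optimal value and the loss from using $p\in P$ are
$$h(\mu)=\max_{p\in P}\langle\mu,p\rangle,\qquad g_\mu(p)=h(\mu)-\langle\mu,p\rangle .$$
The function $h$ is convex, nondecreasing in each coordinate and 1-Lipschitz for $\|\cdot\|$. We extend $g_\mu$ to the cone $\mathcal K=\{tp:t\ge0,\ p\in P\}$ by $g_\mu(tp)=tg_\mu(p)$.

Let $P_Z=\{p\in P:p_a=0\text{ for }a\in Z\}$. If this face is nonempty, let $h_Z(\mu)=\max_{p\in P_Z}\langle\mu,p\rangle$, which does not depend on the coordinates in $Z$. When the maximizer over $P$ is unique we call it $p^*=p^*(\mu)$, and write $S=S(\mu)$ for its support and $Z=Z(\mu)$ for the complement of $S$.

**Definition 1.** The vector $\mu$ is *regular* if

- (R1) the maximizer $p^*$ is unique;
- (R2) for some $\Delta>0$, $g_\mu(p)\ge\Delta\sum_{a\in Z}p_a$ for all $p\in P$;
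- (R3) $h_Z(\mu+z)=h_Z(\mu)+\langle p^*,z\rangle+\frac12z^\top Hz+o(|z|^2)$ for some positive semidefinite matrix $H=H(\mu)$.

For regular $\mu$ let
$$Q(\mu)=\Big\{\eta\in\mathbb R_+^Z:\ \sum_a\eta_az_a^2\ge2\ \text{ for all }z\in\mathbb R^Z\text{ with }h(\mu+z)>h(\mu)\Big\}.$$
These are the sample sizes, per unit of $\log n$, that suffice to rule out any gain from the omitted populations. The set is convex and closed under increasing coordinates. By (R2) it contains the vector with coordinates $2/\Delta^2$ on $Z$. Our two constants are
$$V(\mu)=\frac12\sum_{a\in S}\frac{H_{aa}(\mu)}{p_a^*},\qquad \Gamma(\mu)=\inf\{g_\mu(v):v\in\mathcal K,\ v_Z\in Q(\mu)\}.$$
Both are finite, and $\Gamma=0$ when $Z$ is empty.

**Lemma 1.** (i) Lebesgue almost every $\mu$ is regular.

(ii) For regular $\mu$ there is $\lambda^*\in\mathbb R^Z_+$ such that $h(\mu+\lambda^*)=h(\mu)$ and $\langle\lambda^*,\eta\rangle\ge\Gamma(\mu)$ for all $\eta\in Q(\mu)$.

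**Proof.** (i) By Alexandrov's theorem, a convex function on $\mathbb R^k$ has a second-order expansion almost everywhere. Applied to $h$ and the finitely many $h_Z$, this gives (R1) and (R3).

On a line parallel to the unit vector $e_a$, the function $h$ is convex and nondecreasing. So the line contains at most one point at which the derivative is zero and to the right of which $h$ is strictly larger. By Fubini's theorem, for almost every $\mu$ there is $\delta>0$ with $h(\mu+\delta e_a)=h(\mu)$ for all $a\in Z(\mu)$. This says that $g_\mu(p)\ge\delta p_a$ on $P$, and averaging over $a\in Z$ gives (R2).

(ii) $\Gamma$ is the infimum of $g_\mu(v)$ over $(v,\eta)\in\mathcal K\times Q(\mu)$ subject to $\eta\le v_Z$. A large multiple of $p^\circ$ makes these inequalities strict. By Lagrange duality there is $\lambda^*\in\mathbb R_+^Z$ with
$$g_\mu(v)-\langle\lambda^*,v\rangle+\langle\lambda^*,\eta\rangle\ge\Gamma\qquad\text{on }\mathcal K\times Q(\mu).$$
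Taking $v=0$ gives the second claim. Scaling $v$ shows that $g_\mu(p)\ge\langle\lambda^*,p\rangle$ on $P$, which gives the first. ∎

### 2.2 Incomplete information framework

From now on $\mu$ is unknown.

**Assumption 2.** The successive outcomes $Y_{a,1},Y_{a,2},\dots$ of population $a$ are $N(\mu_a,1)$, and all outcomes are independent.

Let $\bar Y_{a,s}$ be the average of the first $s$ outcomes of $a$. Let $\mathcal F_t$ be generated by an independent random seed and by the selections and outcomes of the first $t$ periods. A policy $\pi$ chooses an $\mathcal F_{t-1}$-measurable $p_t\in P$. Then $A_t$ is drawn from $p_t$, and both $A_t$ and its next outcome are observed. Let $N_a(n)$ count the selections of $a$ up to period $n$. The regret is
$$R_n^\pi(\mu)=E_\mu\sum_{t=1}^ng_\mu(p_t).$$

**Definition 2.** A policy is *consistent* if, for almost every $\mu$, $R^\pi_n(\mu)=o(n^\epsilon)$ for all $\epsilon>0$.

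**Definition 3.** A policy is *efficient* if $R_n^\pi(\mu)/\log n\to V(\mu)+\Gamma(\mu)$ for almost every $\mu$.

We will use the standard two-point bound. If $g_\mu+g_\theta\ge2c>0$ on $P$, then
$$R^\pi_n(\mu)+R^\pi_n(\theta)\ge\frac{cn}2\exp\Big(-\frac12\sum_aE_\mu N_a(n)\,(\mu_a-\theta_a)^2\Big).\tag{1}$$
Indeed, with $B=\{g_\mu(\frac1n\sum_{t\le n}p_t)\ge c\}$, the left side is at least $cn[\Pr_\mu(B)+\Pr_\theta(B^c)]$. The bracket is at least $\frac12e^{-\mathrm{KL}}$, where the divergence between the two laws of the history is the expression in the exponent (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

## 3 A lower bound for consistent policies

**Theorem 1.** If $\pi$ is consistent, then for almost every $\mu$
$$\liminf_{n\to\infty}\frac{R_n^\pi(\mu)}{\log n}\ge V(\mu)+\Gamma(\mu).$$

We first show that the cost $V$ is paid by every policy, consistent or not. This will allow us to apply the bound to shifted copies of $\pi$, which is how the two costs are added. The passage from an information inequality to an almost-everywhere statement follows the idea of Rissanen (1984).

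**Lemma 2.** For every policy $\pi$ and almost every $\mu$, $\liminf_n R^\pi_n(\mu)/\log n\ge V(\mu)$.

**Proof.** *Localization.* Almost every $\mu$ is regular, is a point where $h$ has a second-order expansion, and is a density point of $\{h=h_Z\}$ for $Z=Z(\mu)$. At such a point $h$ has the same expansion as $h_Z$. Otherwise their difference would be nonzero on an open cone near $\mu$.

Fix $\epsilon\in(0,1)$. Call a Borel set $G$ of diameter $r\le1$ a *cell* if there are a set $Z$ with complement $S$, a positive semidefinite matrix $H$ supported on $S\times S$, and positive numbers $\kappa$ and $(d_a)_{a\in S}$, such that $r^2\le\epsilon\kappa$ and every $\mu\in G$ satisfies $Z(\mu)=Z$ and
$$\big|h(\mu+z)-h(\mu)-\langle p^*(\mu),z\rangle-\tfrac12z^\top Hz\big|\le\epsilon|z|^2\quad\text{for }|z|\le r,\tag{2}$$
$$p\in P,\ g_\mu(p)\le\kappa\ \Longrightarrow\ d_a/2\le p_a\le d_a\ \text{ for all }a\in S.\tag{3}$$
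Take rational parameters and intersect with small rational cubes. This gives countably many cells such that almost every $\mu$ lies in one with $H$ within $\epsilon$ of $H(\mu)$ in operator norm and $p_a^*<d_a\le(1+\epsilon)p_a^*$.

Fix a cell $G$ and a measurable $G'\subset G$ of volume at least $(\log n)^{-2}$. Draw $\mu$ uniformly from $G'$, and let $R$ be the average of $R_n^\pi(\mu)$. The error terms below are uniform in $G'$. Call period $t$ *off* if $p_t$ violates the conclusion of (3). Such a period costs more than $\kappa$, so
$$r^2\,E[\text{number of off periods up to }n]\le\epsilon R.\tag{4}$$

*Regret and posterior variance.* Let $\bar\mu_t$ and $M_t$ be the mean and covariance of $\mu$ given $\mathcal F_{t-1}$ and $\mu_Z$. The conditional expectation of $g_\mu(p_t)$ is at least that of $h(\mu)-h(\bar\mu_t)$. Expand both of these terms by (2) around a conditionally independent copy $\mu'$ of $\mu$. The linear terms leave $\langle p^*(\mu'),\mu-\bar\mu_t\rangle$, which has conditional mean zero. The second moments of $\mu-\mu'$ and $\bar\mu_t-\mu'$ are $2M_t$ and $M_t$. Hence
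$$R\ge\frac12\sum_{t\le n}E\operatorname{tr}(HM_t)-3\epsilon\sum_{t\le n}E\operatorname{tr}M_t.\tag{5}$$

The variance $(M_t)_{aa}$ is at most the conditional squared error of the current sample mean, and it is at most 1. Therefore
$$\sum_{t\le n}E[p_{t,a}(M_t)_{aa}]\le1+\sum_{s\le n}E(\bar Y_{a,s}-\mu_a)^2\le2+\log n .$$
In off periods $\operatorname{tr}M_t\le r^2$, and in the others $p_{t,a}\ge d_a/2$ for $a\in S$. With $L=\sum_{a\in S}2/d_a$ we obtain
$$\sum_{t\le n}E\operatorname{tr}M_t\le\epsilon R+L(2+\log n).\tag{6}$$

*Variance in one direction.* Fix a nonzero $u\in\mathbb R^S$. Put $\sigma^2=\sum_{a\in S}u_a^2/d_a$ and define $v\in\mathbb R^S$ by $v_a=u_a/(d_a\sigma^2)$. Then $\langle u,v\rangle=1$ and $\sum_{a\in S}d_av_a^2=\sigma^{-2}$. Write $\mu=W+\xi v$ with $\xi=\langle u,\mu\rangle$, and let
$$\omega_t=\operatorname{Var}(\xi\mid\mathcal F_{t-1},W),\qquad X=\sum_{t\le n}E\omega_t .$$
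Since $W$ determines $\mu_Z$, we have $X\le\sum_{t\le n}E[u^\top M_tu]$.

Let $I$ be the mutual information between $\xi$ and $\mathcal F_n$ given $W$. Given the past, $A_t$ is independent of $\mu$, and the outcome in period $t$ contributes at most $\frac12\log(1+v_{A_t}^2\omega_t)$. Also $v_a^2\omega_t\le r^2$, because it is a conditional variance of $\mu_a$. The chain rule and (4) give
$$2I\le\sum_{t\le n}E\Big[\omega_t\sum_ap_{t,a}v_a^2\Big]\le X/\sigma^2+\epsilon R .$$

The pair $(\xi,W)$ is a fixed invertible linear image of $\mu$, and $W$ lies in a bounded subset of $u^\perp$. So the differential entropy of $\xi$ given $W$ is at least $\log\operatorname{vol}(G')-O(1)$. Expected posterior variances decrease with time, so the entropy given $W$ and $\mathcal F_n$ is at most $\frac12\log(2\pi eX/n)$. Thus
$$2I\ge\log n-\log X-4\log\log n-O(1).$$
Either $X\ge\sigma^2\log n$ or $\log X\le\log\log n+O(1)$. In both cases
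$$\sum_{t\le n}E[u^\top M_tu]\ge X\ge\sigma^2\big((1-o(1))\log n-\epsilon R\big).\tag{7}$$

*Conclusion.* Write $H$ as a finite sum of matrices $uu^\top$ and add the inequalities (7). Together with (5) and (6) this gives $R\ge(c_G-o(1))\log n$, where
$$c_G=\frac{V_G-3\epsilon L}{1+\epsilon V_G+3\epsilon^2},\qquad V_G=\frac12\sum_{a\in S}\frac{H_{aa}}{d_a}.$$
It follows that, for large $n$, the set $\{\mu\in G:R_n^\pi(\mu)\le(c_G-\epsilon)\log n\}$ has volume less than $(\log n)^{-2}$. These volumes are summable along $n=2^i$. By the Borel–Cantelli lemma and the monotonicity of $R_n^\pi$ in $n$, we have $\liminf R_n^\pi/\log n\ge c_G-\epsilon$ almost everywhere on $G$. As $\epsilon\to0$ along a sequence, the constants $c_G$ of the cells chosen for $\mu$ tend to $V(\mu)$. ∎

**Proof of Theorem 1.** For $\lambda\in\mathbb Q^k$, let $\pi^\lambda$ be the policy that subtracts $\lambda_a$ from each outcome of population $a$ and then follows $\pi$. By Lemmas 1 and 2 and Fubini's theorem, almost every $\mu$ has the following two properties.

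- For all $\lambda\in\mathbb Q^k$, the vector $\mu+\lambda$ is regular and the bound of Lemma 2 holds for $\pi^\lambda$ at $\mu+\lambda$.
- For almost every $z\in\mathbb R^{Z(\mu)}$, $R_n^\pi(\mu+z)=o(n^\epsilon)$ for all $\epsilon>0$.

Fix such a $\mu$. Take a subsequence along which $R_n^\pi(\mu)/\log n$ tends to its lower limit, which we may assume finite. By (R2) the vectors $(E_\mu N_a(n)/\log n)_{a\in Z}$ are bounded along it, so we may assume that they converge to some $\eta$.

Suppose $z\in\mathbb R^Z$ and $h(\mu+z)>h(\mu)$. Then $p^*$ is not optimal for $\mu+z$, so $g_\mu+g_{\mu+z}$ has a positive minimum on $P$. By (1), $\sum_a\eta_az_a^2\ge2$ for almost all such $z$. They form an open subset of $\mathbb R^Z$, so the inequality holds for all of them. Hence $\eta\in Q(\mu)$ and $\langle\lambda^*,\eta\rangle\ge\Gamma(\mu)$.

Now take a rational $\lambda$ with $0\le\lambda\le\lambda^*$. Then $h(\mu+\lambda)=h(\mu)$, so $g_\mu(p)=g_{\mu+\lambda}(p)+\langle\lambda,p\rangle$. The decisions of $\pi^\lambda$ under $\mu+\lambda$ have the same law as those of $\pi$ under $\mu$. Therefore
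$$R_n^\pi(\mu)=R_n^{\pi^\lambda}(\mu+\lambda)+\sum_{a\in Z}\lambda_aE_\mu N_a(n).$$
The vector $p^*(\mu)$ is also the unique maximizer at $\mu+\lambda$, and $h_Z$ ignores the coordinates in $Z$. Thus $V(\mu+\lambda)=V(\mu)$, and the lower limit is at least $V(\mu)+\langle\lambda,\eta\rangle$. Letting $\lambda\to\lambda^*$ completes the proof. ∎

## 4 Construction of an efficient policy

The policy combines sparse forced sampling with certainty equivalence, a technique due to Robbins (1952) and extended to a linear cost constraint by Burnetas and Kanavetas (2012). It also plans its experiments from estimates and keeps a fallback, as in Lattimore and Szepesvári (2017) and Combes et al. (2017). The difficulty is that $Z(\mu)$ and $Q(\mu)$ can be discontinuous in $\mu$, so we cannot substitute estimates into them. We work instead with the largest gain that a confidence ellipsoid leaves open:
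$$U(\theta,v)=\sup\Big\{h(\theta+z)-h(\theta):\sum_av_az_a^2\le2\Big\},\qquad v\in\mathbb R^k_+ .$$
This function is lower semicontinuous. Since $h$ is Lipschitz,
$$U(\theta,v)\le U(\theta',v)+2\|\theta-\theta'\|,\qquad U(\theta,v)\le\max_a\sqrt{2/v_a}.\tag{8}$$
If $v$ dominates the average of $v^1,\dots,v^l$ coordinatewise, then its ellipsoid is contained in the union of theirs, and so
$$U(\theta,v)\le\max_iU(\theta,v^i).\tag{9}$$

Let $N$ and $\hat\mu$ denote the current counts and sample means, with $\hat\mu_a=0$ if $N_a=0$. Put
$$b_j=\lceil\log(j+2)\rceil,\qquad\epsilon_j=3/b_j,\qquad f_j=j+\sqrt j .$$
Policy $\pi^0$ runs in stages $j=1,2,\dots$, with ties broken measurably. Stage $j$ has four steps.

1. *Forced sampling.* If $\lfloor j^{3/4}\rfloor>\lfloor(j-1)^{3/4}\rfloor$, use $p^\circ$ for one period.
2. *Planned sampling.* Let $q_j$ maximize $\langle\hat\mu,q\rangle$ over those $q\in P$ with $U(\hat\mu,b_j^3q)\le1/b_j$. If there are none, let $q_j=p^\circ$. Use $q_j$ for $b_j^3+b_j^2$ periods.
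3. *Fallback.* If now $U(\hat\mu,N/f_j)>\epsilon_j$, use $p^\circ$ for $j^2$ periods.
4. *Certainty equivalence.* Among the $p\in P$ with $g_{\hat\mu}(p)\le3\epsilon_j$, choose one with the fewest positive coordinates. Call it $\tilde p_j$, and let $Z_j$ be its set of zeros. For $\lceil e^j\rceil$ periods use a maximizer of $\langle\hat\mu,\cdot\rangle$ over $P_{Z_j}$, updating $\hat\mu$ after every period.

At most $1+\log n$ stages begin by period $n$. Steps 1–3 of the first $j$ stages take $O(j^3)$ periods. We will see that step 2 accounts for $\Gamma$ and step 4 for $V$.

**Theorem 2.** Policy $\pi^0$ is efficient. At every regular $\mu$,
$$\limsup_{n\to\infty}\frac{R_n^{\pi^0}(\mu)}{\log n}\le V(\mu)+\Gamma(\mu),$$
and at every $\mu$, $R_n^{\pi^0}(\mu)=o(n)$.

The proof needs four intermediate results. The positive constants $c,C$ below may depend on $P$ and $\mu$.

**Lemma 3.** If $\mu$ is regular, the expected regret in steps 1–3 of the first $j$ stages is at most $(\Gamma(\mu)+o(1))j$.

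**Proof.** Step 1 takes $\lfloor j^{3/4}\rfloor=o(j)$ periods. Let $\mathcal C_j$ be the event that

- $\|\hat\mu-\mu\|\le j^{-1/3}$ at all times after step 1 of stage $j$, and
- $N\ge\sum_{i\le j}(b_i^3+b_i^2)q_i$ at the end of step 2 of stage $j$.

Except with probability $Ce^{-cj^{3/4}}$, the forced periods alone give each population $cj^{3/4}$ samples. A union bound over the larger sample sizes then gives the first property, except with probability $Ce^{-cj^{1/12}}$. There are $O(j\log^3j)$ planned periods. By Azuma's inequality, their counts fall short of the stated sum by more than $cj^{3/4}$ with probability at most $Ce^{-c\sqrt j/\log^3(j+2)}$. The forced samples cover any smaller shortfall. Hence $\Pr(\mathcal C_j^c)\le Ce^{-cj^{1/12}}$.

Consider step 3. Let $j$ be large and suppose $\mathcal C_i$ holds for all $\sqrt j\le i\le j$. By (8), $p^\circ$ was feasible in step 2 of those stages. So at the test of stage $j$,
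$$U(\hat\mu,b_i^3q_i)\le1/b_i+4j^{-1/6}\le\epsilon_j ,$$
where we used $b_j/b_i\le2+o(1)$. Since $(j-\sqrt j)(1+1/b_j)\ge f_j$, the vector $N/f_j$ dominates the average of these $b_i^3q_i$. By (9) the fallback is skipped. It is therefore used with probability at most $Cje^{-cj^{1/24}}$, and its total expected length over all stages is finite.

Consider step 2. Fix $v\in\mathcal K$ with $v_Z\in Q(\mu)$. For large $j$ define $q\in P$ by
$$b_j^3q=v+\Big(b_j^3-\sum_av_a\Big)p^* .$$
If $z$ lies in the ellipsoid of $b_j^3q$, then $h(\mu+z_Z)=h(\mu)$, by the definition of $Q(\mu)$ and continuity. Also $\|z_S\|=O(b_j^{-3/2})$. Thus $U(\mu,b_j^3q)=O(b_j^{-3/2})$, and by (8) $q$ is feasible on $\mathcal C_j$ for large $j$. On that event $g_\mu(q_j)\le g_\mu(q)+2j^{-1/3}$, so step 2 costs at most
$$(1+1/b_j)\big(g_\mu(v)+2b_j^3j^{-1/3}\big)=g_\mu(v)+o(1).$$
The event $\mathcal C_j^c$ adds $o(1)$ in expectation. Summing over stages and taking the infimum over $v$ gives the result. ∎

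Let $\mathcal D_j$ be the event that $U(\hat\mu,N/f_j)\le\epsilon_j$ at the start of step 4 of stage $j$, and that $\sum_aN_a(\hat\mu_a-\mu_a)^2\le2f_j$ throughout stage $j$.

**Lemma 4.** For every $\mu$, $\Pr(\mathcal D_j^c)=O(e^{-j}j^{-2})$.

**Proof.** By (8), the first condition fails only if the fallback was used and left some $N_a$ below $2f_j/\epsilon_j^2=o(j^2)$. This has probability at most $Ce^{-cj^2}$.

For the second condition we use the method of mixtures (Robbins and Siegmund, 1970). For fixed $w_1,\dots,w_k>0$, the process
$$\prod_a(1+N_a/w_a)^{-1/2}\exp\Big(\frac{N_a^2(\hat\mu_a-\mu_a)^2}{2(N_a+w_a)}\Big)$$
is a normal mixture of likelihood ratios, hence a nonnegative martingale starting at 1. Stage $j$ ends by period $Ce^j$. So for each positive count $N_a$, one of $O(j)$ numbers $w_a=2^i/j$ satisfies $j\le N_a/w_a<2j$. If the second condition fails, then one of $O(j^k)$ such martingales reaches $(1+2j)^{-k/2}\exp(f_jj/(j+1))$. By the maximal inequality this has probability $O(j^{3k/2}e^{-j-\sqrt j})$. ∎

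The next lemma takes the place of the stability of optimal bases in linear programming (Burnetas and Kanavetas, 2012, Lemma 1). Here the optimal point itself moves with the means, but its support can still be recovered.

**Lemma 5.** Suppose $U(\theta,v)\le\epsilon$ and $\sum_av_a(\mu_a-\theta_a)^2\le2$, where $\epsilon>0$. Then for all $p\in P$ and all $z$ with $\sum_av_az_a^2\le2$,
$$\sum_ap_a|z_a|\le\epsilon+g_\theta(p),\qquad g_\mu(p)\le2\epsilon+2g_\theta(p).\tag{10}$$
If $\mu$ satisfies (R1), there is $\epsilon_0(\mu)>0$ such that the following also holds when $\epsilon\le\epsilon_0$. The sparsest vectors in $\{p\in P:g_\theta(p)\le3\epsilon\}$ have support $S$, and $v_a\ge(p_a^*)^2/(2\epsilon^2)$ for $a\in S$.

**Proof.** We have $\langle z,p\rangle\le h(\theta+z)-\langle\theta,p\rangle\le\epsilon+g_\theta(p)$, and the ellipsoid is invariant under sign changes. This gives the first inequality. The second follows from
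$$g_\mu(p)=h(\mu)-h(\theta)+g_\theta(p)-\langle\mu-\theta,p\rangle .$$

By (R1) and compactness, choose $\epsilon_0$ so that $g_\mu(p)\le8\epsilon_0$ implies $p\ge p^*/2$. By (10), every $p$ with $g_\theta(p)\le3\epsilon$ then satisfies $p\ge p^*/2$, and its support contains $S$. Applying this to a maximizer $\hat p$ for $\theta$ shows that $\sum_ap_a^*|z_a|\le2\epsilon$ on the ellipsoid. Taking $z$ parallel to $e_a$ gives the bound on $v_a$. Finally,
$$g_\theta(p^*)=\langle\mu,\hat p-p^*\rangle+\langle\theta-\mu,\hat p-p^*\rangle\le0+\epsilon+2\epsilon ,$$
so the support $S$ is attained by $p^*$. ∎

Number the periods spent in step 4 consecutively by $m=1,2,\dots$. The stage to which $m$ belongs is deterministic. Let $z_m=(\hat\mu-\mu)_S$ just before the $m$-th such period.

**Lemma 6.** Let $\mu$ satisfy (R1), and let $0<\delta\le1/2$. There are events $\mathcal A_m$ with $\sum_m\Pr(\mathcal A_m^c)<\infty$ on which the face in use is $P_{Z(\mu)}$ and $\|z_m\|\le\delta$. Moreover, for every positive semidefinite $M$,
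$$\limsup_m\ m\,E[z_m^\top Mz_m;\mathcal A_m]\le\sum_{a\in S}\frac{M_{aa}}{p_a^*}+C\sqrt\delta\operatorname{tr}M ,$$
where $C$ does not depend on $\delta$ or $M$.

**Proof.** Define $\mathcal A_m$ by the two stated properties together with $|N_a-p_a^*m|\le\delta p_a^*m$ for $a\in S$.

Put $\eta=\delta\min_{a\in S}p_a^*/4$. By (R1) there is $r\in(0,\delta]$ such that every maximizer of $\langle\theta,\cdot\rangle$ over $P_Z$ is within $\eta$ of $p^*$ in each coordinate when $\|(\theta-\mu)_S\|\le r$. Let $\mathcal B_j$ be the intersection of $\mathcal D_j$ with the event
$$|\bar Y_{a,s}-\mu_a|\le r\quad\text{for all }a\in S\text{ and }s\ge f_j(p_a^*)^2/(2\epsilon_j^2).$$
The latter fails with probability $O(e^{-cjb_j^2})$, with constants depending on $\delta$. So $\Pr(\mathcal B_j^c)=O(e^{-j}j^{-2})$. For large $j$, Lemma 5 shows that on $\mathcal B_j$ we have $Z_j=Z$, and that $\|z_m\|\le r$ throughout step 4. Every vector used in that step is then within $\eta$ of $p^*$.

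Choose a constant $J$ such that, when $m$ belongs to a large stage $j$, the stages before $j-J$ contain at most $\eta m$ periods of step 4. On $\mathcal B_{j-J}\cap\dots\cap\mathcal B_j$, the probabilities assigned to $a$ in the first $m-1$ periods of step 4 sum to within $2\eta m+1$ of $p_a^*m$. By Azuma's inequality, the corresponding count is within $\eta m$ of this sum, except with probability $2e^{-\eta^2m/2}$. The other steps add $O(j^3)=o(m)$ samples. Hence
$$\Pr(\mathcal A_m^c)=O\big(e^{-j}j^{-2}+e^{-\eta^2m/2}\big),$$
which is summable over $m$.

For the moment bound, let $s_a^-=\lceil(1-\delta)p_a^*m\rceil$ and $s_a^+=\lfloor(1+\delta)p_a^*m\rfloor$. Define $y\in\mathbb R^S$ by $y_a=\bar Y_{a,s_a^+}-\mu_a$. Its coordinates are independent and centered, so $E[y^\top My]=\sum_{a\in S}M_{aa}/s_a^+$. Sample means form a reversed martingale, and Doob's inequality gives, for large $m$,
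$$E\max_{s_a^-\le s\le s_a^+}(\bar Y_{a,s}-\bar Y_{a,s_a^+})^2\le4\Big(\frac1{s_a^-}-\frac1{s_a^+}\Big)\le\frac{C\delta}m .$$
Thus $E[|z_m-y|^2;\mathcal A_m]\le C\delta/m$, and Minkowski's inequality finishes the proof. ∎

**Proof of Theorem 2.** Let $\mu$ satisfy (R1), and put
$$D(z)=h_Z(\mu+z)-h_Z(\mu)-\langle p^*,z\rangle\ge0 .$$
If $p$ maximizes $\langle\mu+z,\cdot\rangle$ over $P_Z$, then $g_\mu(p)=\langle z,p-p^*\rangle-D(z)$. Since $p-p^*$ is a subgradient of $D$ at $z$, for every $\tau>0$
$$g_\mu(p)\le\frac{D((1+\tau)z)-(1+\tau)D(z)}\tau .\tag{11}$$

If $\mu$ is regular, the right side equals $\frac{1+\tau}2z^\top Hz+o(|z|^2)$. Given $\rho>0$, it follows that $g_\mu(p)\le\frac12z^\top Hz+\rho|z|^2$ for $\|z\|\le\delta$, provided $\delta$ is small enough. By Lemma 6, the regret in step 4 up to period $n$ is at most
$$\big(V(\mu)+C\rho+C\sqrt\delta+o(1)\big)\log n .$$
Let $\delta$ and then $\rho$ tend to zero, and add the bound of Lemma 3. This proves the upper bound at regular points. By Lemma 1 the policy is consistent, and by Theorem 1 it is efficient.

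Now let $\mu$ be arbitrary. On $\mathcal D_j$, the error $\hat\mu-\mu$ stays throughout step 4 in the ellipsoid determined by the value of $N/f_j$ at its start. By (10), $g_\mu(\tilde p_j)\le8\epsilon_j$ and $|\langle\hat\mu-\mu,\tilde p_j\rangle|\le4\epsilon_j$. Since $\langle\hat\mu,p_t\rangle\ge\langle\hat\mu,\tilde p_j\rangle$,
$$g_\mu(p_t)\le12\epsilon_j+\sum_ap_{t,a}|\hat\mu_a-\mu_a| .$$
Over $n$ periods the last term has expected sum at most $\sum_a(|\mu_a|+\sum_{s\le n}s^{-1/2})$. Together with Lemma 4 and $\epsilon_j\to0$, this gives $R_n^{\pi^0}(\mu)=o(n)$. ∎

The upper bounds use normality only through tail bounds, the mixture process and the variance. They therefore hold for all 1-sub-Gaussian outcomes, for which that process is a supermartingale and the variance is at most 1.

## 5 Rate of Growth - Examples and Exceptional Means

If $P$ is a polytope, then $H=0$ at regular points and only $\Gamma$ remains. For the whole simplex it is the Lai–Robbins constant $\sum_{a\in Z}2/(h(\mu)-\mu_a)$.

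Next let $k\ge3$, and let $P$ be the ball inscribed in the simplex, of radius $r=1/\sqrt{k(k-1)}$. For nonconstant $\mu$, let $\mu^c$ be $\mu$ minus its average coordinate and let $w=\mu^c/|\mu^c|$. Then $p_a^*=1/k+rw_a$. When all these coordinates are positive, $\Gamma=0$ and
$$V(\mu)=\frac r{2|\mu^c|}\sum_a\frac{1-1/k-w_a^2}{1/k+rw_a}=\frac{\sqrt{k(k-1)}}{2|\mu^c|}.$$
By Lemma 2, the bounded regret that full support allows on polytopes is impossible here at almost every $\mu$. The remaining nonconstant vectors have one mean lying $\Delta$ below $k-1$ equal means. They are regular, with $V=0$ and $\Gamma=2/\Delta$. So on the ball $\pi^0$ has regret $O(\log n)$ at every $\mu$.

For an example with both terms, add a population $k+1$ and take the convex hull of the ball and $e_{k+1}$. If the new mean lies $\Delta$ below the optimal value on the ball, the constant is almost everywhere $\sqrt{k(k-1)}/(2|\mu^c|)+2/\Delta$.

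For general $P$ the exceptional set cannot be ignored. The next theorem measures it, with $\mathcal H^s$ denoting $s$-dimensional Hausdorff measure.

**Theorem 3.** Let $0<\gamma<1/2$.

(i) For every $P$, $R_n^{\pi^0}(\mu)=O(n^\gamma)$ for all $\mu$ outside a set of $\mathcal H^{k-2\gamma}$-measure zero.

(ii) For every $k\ge3$ there is a set $P$ such that, for every policy $\pi$, $\limsup_nR_n^\pi(\mu)/n^\gamma>0$ on a set of positive $\mathcal H^{k-2\gamma}$-measure.

The geometric fact behind (i) is a bound on the size of the set where a convex function has low smoothness; see Buczolich and Seuret (2018). We prove the form that we need.

**Proof.** Put $\alpha=1-2\gamma$, so that $k-2\gamma=k-1+\alpha$.

(i) The distributional Laplacian of $h$ is a nonnegative Radon measure $\Lambda$. For any Radon measure, the points at which $\limsup_{r\to0}\Lambda(B(\mu,r))/r^s=\infty$ form an $\mathcal H^s$-null set (Mattila, 1995, Theorem 6.9). Take $\mu$ outside this set, with $s=k-1+\alpha$.

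Let $p$ be a maximizer at $\mu$, and let $\psi(z)=h(\mu+z)-h(\mu)-\langle p,z\rangle$. This function is convex and nonnegative. By the Gauss–Green formula, its mean on the sphere of radius $r$ is a constant times
$$\int_0^r\Lambda(B(\mu,t))\,t^{1-k}\,dt=O(r^{1+\alpha}).$$
For $|z|=r$, convexity bounds $\psi(z)$ by its mean on $B(z,r)$, which is at most $2^k$ times its mean on $B(0,2r)$. Hence $\psi(z)=O(|z|^{1+\alpha})$ near zero, and in particular (R1) holds.

Since $0\le D\le\psi$, inequality (11) with $\tau=1$ bounds the regret of the $m$-th period of step 4 by $C|z_m|^{1+\alpha}$ on $\mathcal A_m$. By Lemma 6 and Jensen's inequality, this has expectation $O(m^{-(1+\alpha)/2})$. The sum up to $n$ is $O(n^\gamma)$. The events $\mathcal A_m^c$ add $O(1)$, and steps 1–3 add $O(\log^3n)$.

(ii) Let $\beta=2^{-1/\alpha}$, and let $\nu$ be the law of $(1-\beta)\sum_{i\ge1}\xi_i\beta^{i-1}$ for independent fair bits $\xi_i$. This Cantor measure gives an interval of length $\ell$ mass at most $C\ell^\alpha$. Let $\Phi$ be its distribution function and $F(s)=\int_0^s\Phi$.

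Let $u$ be the uniform probability vector, and let $e,e'$ be orthonormal vectors orthogonal to $u$. Define
$$P=\operatorname{conv}\Big\{u+\tfrac1{4k}\big[\Phi(x)e+(F(x)-x\Phi(x))e'\big]:0\le x\le1\Big\}.$$
This set satisfies Assumption 1. Consider the vectors $\mu=r(se+e')+w$, where $s\in[0,1]$, $r\in[1,2]$, and $w$ lies in a unit cube of $\{e,e'\}^\perp$. Since $F$ is the maximum of its tangent lines,
$$h(\mu)=\langle u,\mu\rangle+\frac{rF(s)}{4k}.$$
Draw $s$ from $\nu$, and draw $r$ and $w$ uniformly, all independently. The parametrization is bi-Lipschitz, so the resulting law $\Pi$ of $\mu$ gives a ball of radius $\ell$ mass at most $C\ell^{k-1+\alpha}$. Therefore sets of positive $\Pi$-measure have positive $\mathcal H^{k-1+\alpha}$-measure.

Flipping the bit $\xi_i$ preserves $\Pi$. It pairs vectors $\mu,\mu'$ whose parameters $s<s'$ satisfy $s'-s=(1-\beta)\beta^{i-1}$ and $\nu((s,s'))=2^{-i}$. Since $\beta^{i\alpha}=2^{-i}$, at most half of this mass lies within $c\beta^i$ of the endpoints when $c$ is small. Consequently
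$$F(s)+F(s')-2F\Big(\frac{s+s'}2\Big)=\int_s^{s'}\min(x-s,s'-x)\,d\nu(x)\ge\frac c2\beta^{i(1+\alpha)}.$$
It follows that on $P$
$$g_\mu+g_{\mu'}\ge h(\mu)+h(\mu')-2h\Big(\frac{\mu+\mu'}2\Big)\ge\frac c{8k}\beta^{i(1+\alpha)}.$$

For $n_i=\lceil\beta^{-2i}\rceil$ the exponent in (1) is bounded. Hence $R^\pi_{n_i}(\mu)+R^\pi_{n_i}(\mu')\ge2c'n_i^\gamma$, with $c'>0$ independent of $i$ and of the pair. For each $i$, the set $\{R^\pi_{n_i}\ge c'n_i^\gamma\}$ thus has $\Pi$-measure at least $1/2$. The same is then true of the set of points that lie in infinitely many of these sets. ∎

Part (ii) also explains Definition 2. For these sets $P$, no policy meets the classical requirement of subpolynomial regret at every $\mu$.

## 6 Conclusion and Extensions

We determined the optimal asymptotic regret of diversity-preserving bandits with normal outcomes, for every compact convex constraint set and almost every mean vector. The constant is the sum of an estimation cost on the optimal face and a testing cost for the omitted populations. The policy that attains it also keeps the set of means with polynomial regret as small as is possible over all constraint sets.

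Several questions remain. The lower bound is proved for normal outcomes with known variance. For other exponential families we expect the same decomposition, with variances entering $V$ and Kullback–Leibler divergences entering $\Gamma$, but our shift argument does not apply to them directly. The guarantees are also asymptotic and not uniform in $\mu$. In particular, when $V+\Gamma=0$ they give $o(\log n)$, whereas Hadiji et al. (2024) obtain bounded regret on polytopes. It would be useful to have an efficient policy with good finite-horizon bounds.

## References

Buczolich, Z. and Seuret, S. (2018). Multifractal properties of typical convex functions. *Monatshefte für Mathematik*.

Burnetas, A. and Kanavetas, O. (2012). Adaptive policies for sequential sampling under incomplete information and a cost constraint. arXiv:1201.4002.

Celis, L. E., Kapoor, S., Salehi, F. and Vishnoi, N. (2019). Controlling polarization in personalization: an algorithmic framework. *Conference on Fairness, Accountability, and Transparency*.

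Combes, R., Magureanu, S. and Proutiere, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.

Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35.

Hadiji, H., Gerchinovitz, S., Loubes, J.-M. and Stoltz, G. (2024). Diversity-preserving K-armed bandits, revisited. *Transactions on Machine Learning Research*. arXiv:2010.01874.

Huang, R., Lattimore, T., György, A. and Szepesvári, C. (2017). Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *Journal of Machine Learning Research* 18.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

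Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.

Rusmevichientong, P. and Tsitsiklis, J. N. (2010). Linearly parameterized bandits. *Mathematics of Operations Research* 35.
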